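# THE PRICE OF ANARCHY OF A ROBUST NASH-COURNOT GAME UNDER ARBITRARILY LARGE STRATEGIC UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a Nash-Cournot routing game whose linear costs are given by a positive definite matrix. Each player guards against all demand-preserving perturbations of the opponents' flow in a Euclidean ball, with no sign restriction on the perturbed flow. We prove that the price of anarchy has a bound that does not depend on the radii of the balls. Let $c^2$ be the degree of asymmetry of the matrix and $\chi$ the condition number of its symmetric part on the space of perturbations. For identical players, the worst case is exactly $c^2(\chi+1)^2/(4\chi)$. For arbitrary demands and radii, it is at most $c^2(1+\sqrt{1+\chi})^2/4$, and this coefficient of $c^2$ is best possible for every $\chi$. Differences among the players thus raise the worst case by a factor of at most $27/16$, and this factor is sharp.

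**Key words:** *price of anarchy, robust Nash-Cournot equilibria, strategic uncertainty, degree of asymmetry, Kantorovich inequality*

**Mathematics Subject Classification:** *91A10, 90B18, 90C33, 15A45*

## 1 Introduction

Consider $n$ players who ship a commodity over $m\ge2$ parallel links. Let $e$ be the vector of ones, let $|\cdot|$ be the Euclidean norm, and put

$$\Delta=\{x\in R^m \mid x\ge0,\ e^\top x=1\},\qquad T=\{\delta\in R^m\mid e^\top\delta=0\}.$$

Player $k$ has a demand $d_k>0$ and chooses a flow $v^k\in d_k\Delta$. We choose units so that $\sum_k d_k=1$, and write $v=\sum_k v^k$ and $v^{-k}=v-v^k$. The vector of link costs is $Av$, where $A$ is positive definite but need not be symmetric. Player $k$ knows how much the opponents ship but is unsure of their routes, and therefore solves

$$\min_{v^k\in d_k\Delta}\ \max_{\delta\in U_k}\ (v^k)^\top A(v^k+v^{-k}+\delta),\qquad U_k=\{\delta\in T\mid |\delta|\le\rho_k\}. \tag{1.1}$$

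A profile that solves these $n$ problems simultaneously is a *robust Nash-Cournot equilibrium*. If $v$ is its total flow, the *price of anarchy* (PA) is

$$\varrho=\frac{v^\top Av}{\min_{y\in\Delta}y^\top Ay}.$$

This game is due to Han, Lo, Sun and Yang [7, Assumption 3.1], who built on Hayashi, Yamashita and Fukushima [8]. In [7] only the total demand is prescribed, so the equilibria there are those of (1.1) for all divisions of the demand.

For entrywise nonnegative $A$, Theorem 4.3 of [7] bounds the PA by a sum of two terms. The second term contains the radii $\rho_k$ as factors and also involves the unknown equilibrium. This suggests the question of the present paper: *how large can the PA be if nothing at all is known about the radii?*

Earlier work does not suggest that the answer is finite. Without uncertainty, Perakis [13] obtained the bound $c^2$ for nonatomic users with linear costs, where $c^2$ is the degree of asymmetry defined below. Under multiplicative uncertainty about link loads, Meir and Parkes [12] showed that the worst-case PA of affine routing games grows linearly with the level of uncertainty. The bounds for risk-averse users [11] and for perturbed latencies [9] likewise grow with the relevant parameter. Biefel et al. [1] bound the inefficiency of robust markets through a geometric parameter of the uncertainty set, but their uncertainty concerns costs and their benchmark is a robust planner. For uncertainty about the opponents, Lanzetti et al. [10] and Feik et al. [3] prove existence of equilibria and report examples in which robustness improves efficiency. We know of no bound for (1.1) that is uniform in the radii.

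Our answer involves two parameters. Let $S=(A+A^\top)/2$ and define

$$c^2=\max_{x\ne0}\frac{x^\top A^\top S^{-1}Ax}{x^\top Sx},\qquad \chi=\frac{\max\{\delta^\top S\delta\mid \delta\in T,\ |\delta|=1\}}{\min\{\delta^\top S\delta\mid \delta\in T,\ |\delta|=1\}}.$$

The first is Hammond's degree of asymmetry [6]. The second is at most the condition number of $S$. Put

$$\kappa(\chi)=\frac{(\chi+1)^2}{4\chi},\qquad \lambda(\chi)=\frac{\left(1+\sqrt{1+\chi}\right)^2}{4}.$$

Let $\Phi(c,\chi)$ be the supremum of $\varrho$ over all games (1.1) with parameters $c$ and $\chi$, with any number of links and players and any demands and radii. Let $\Phi_{\rm id}(c,\chi)$ be the same supremum for *identical* players, that is, players with equal demands and equal uncertainty sets. We prove that

$$\Phi_{\rm id}(c,\chi)=c^2\kappa(\chi), \tag{1.2}$$

$$\Phi(c,\chi)\le c^2\min\{c^2\kappa(\chi),\ \lambda(\chi)\},\qquad \lim_{c\to\infty}\frac{\Phi(c,\chi)}{c^2}=\lambda(\chi). \tag{1.3}$$

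In particular, for symmetric matrices and arbitrary players the worst case is exactly the Kantorovich constant $\kappa(\chi)$. For large $c$, the worst case does not arise when everybody is very uncertain. It is approached when a vanishing minority of the players has no uncertainty at all. For nonidentical players and a given $c>1$, we determine $\Phi(c,\chi)$ only up to a factor of at most $27/16$.

Section 2 contains the equilibrium conditions. In Section 3 we prove the upper bounds, in a form that covers player-specific convex uncertainty sets and general single-commodity networks. Section 4 gives the matching examples and examines two nonnegativity restrictions. Section 5 concludes.

## 2 Preliminaries

In this section and the next, each $U_k$ may be any nonempty compact convex subset of $T$.

### 2.1 The Equilibrium Conditions

We use the inner product $\langle x,y\rangle=x^\top Sy$ and its norm $\|\cdot\|$, so that the total cost of a flow $v$ is $\|v\|^2$. In Sections 2 and 3, angles, adjoints and orthogonality refer to this inner product. Write $M=S^{-1}A=I+K$. Then $K^*=-K$, $c^2=1+\|K\|^2$, and

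$$x^\top Ay=\langle x,My\rangle,\qquad \langle x,Mx\rangle=\|x\|^2,\qquad \|Mx\|=\|M^*x\|\le c\|x\|. \tag{2.4}$$

Let $\Pi$ be the orthogonal projection onto $T$, and put $p(x)=\Pi M^*x$. This vector describes how the cost of $x$ reacts to a perturbation:

$$x^\top A\delta=\langle x,M\delta\rangle=\langle p(x),\delta\rangle\qquad(\delta\in T). \tag{2.5}$$

We write $v^k=d_kx^k$ with $x^k\in\Delta$. The following lemma is standard; compare Rosen [14].

**Lemma 2.1.** *A profile is an equilibrium if and only if, for each $k$, some maximizer $\delta^k$ of $\langle p(x^k),\cdot\rangle$ over $U_k$ satisfies*

$$\langle Mv+d_kM^*x^k+M\delta^k,\ x^k-y\rangle\le0\qquad\forall y\in\Delta. \tag{2.6}$$

*There is exactly one equilibrium. For identical players it satisfies $x^k=v$ for all $k$.*

*Proof.* The cost of player $k$ per unit of demand is

$$d_k\|x^k\|^2+\langle x^k,Mv^{-k}\rangle+\max_{\delta\in U_k}\langle x^k,M\delta\rangle .$$

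It is continuous in the profile and convex in $x^k$, and (2.6) is its optimality condition. A game with such costs and compact convex strategy sets has an equilibrium [14, Theorem 1].

Given two equilibria, test (2.6) for each at the strategy of the other, multiply by $d_k$, and add. We obtain

$$\|v-\hat v\|^2+\sum_kd_k^2\|x^k-\hat x^k\|^2+\sum_kd_k\langle\delta^k-\hat\delta^k,\ p(x^k)-p(\hat x^k)\rangle\le0 .$$

The last sum is nonnegative because $\delta^k$ and $\hat\delta^k$ are maximizers. Hence the two equilibria coincide. The final assertion follows by permuting the players. □

### 2.2 The Tilt of an Uncertainty Set

Our bounds depend on an uncertainty set only through the following angle, which does not change when the set is dilated.

**Definition 2.2.** Let $0\le\beta<\pi/2$. A nonempty compact convex set $U\subseteq T$ has *tilt at most $\beta$* if

$$\langle p,\delta\rangle\ge\cos\beta\,\|p\|\,\|\delta\|$$

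for every $p\in T$ and every maximizer $\delta$ of $\langle p,\cdot\rangle$ over $U$.

The next lemma is the Kantorovich inequality in the form given by Greub and Rheinboldt [4]. Its interpretation as a bound on an angle is familiar from Gustafson's work [5].

**Lemma 2.3.** *The balls in (1.1) have tilt at most $\beta$, where*

$$\cos\beta=\frac{2\sqrt\chi}{\chi+1},\qquad \sin\beta=\frac{\chi-1}{\chi+1}.$$

*Proof.* We may assume that $p\neq0$ and that the radius is positive. Define $Q:T\to T$ by $x^\top Qy=\langle x,y\rangle$ for $x,y\in T$. The maximizer is a positive multiple of $Qp$. The operator $Q$ is self-adjoint for both inner products, and its extreme eigenvalues are $\mu$ and $\chi\mu$ for some $\mu>0$. Thus $\langle Qp-\mu p,\ \chi\mu p-Qp\rangle\ge0$, which gives

$$(1+\chi)\mu\langle p,Qp\rangle\ge\|Qp\|^2+\chi\mu^2\|p\|^2\ge2\sqrt\chi\,\mu\,\|p\|\,\|Qp\|. \qquad □$$

## 3 Bounds That Do Not Depend on the Radii

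Throughout this section we make the following assumption.

**Assumption 3.1.**

(a) $A$ is positive definite.

(b) Each of $U_1,\dots,U_n$ has tilt at most $\beta$.

Put $\sigma=\sqrt{2/(1-\sin\beta)}$, so that $\sigma\ge\sqrt2$. For the balls in (1.1), Lemma 2.3 allows us to take

$$\frac1{\cos^2\beta}=\kappa(\chi),\qquad \sigma=\sqrt{1+\chi},\qquad \frac{(1+\sigma)^2}{4}=\lambda(\chi). \tag{3.7}$$

### 3.1 Cautious Flows

Let $y$ be the system optimum and let $q=p(y)$. We call $w\in\Delta$ *cautious* if

$$\langle p(w),\ p(w)-q\rangle\le\sin\beta\,\|p(w)\|\,\|p(w)-q\|. \tag{3.8}$$

The flow $y$ itself is cautious. The next lemma shows that uncertainty can discourage a move toward $y$ only at a cautious flow.

**Lemma 3.2.** *At the equilibrium, if $x^k$ is not cautious, then*

$$\langle Mv+d_kM^*x^k,\ x^k-y\rangle\le0. \tag{3.9}$$

*Proof.* Let $p=p(x^k)$. Since (3.8) fails, $p$ and $p-q$ are nonzero and form an angle smaller than $\pi/2-\beta$. Either $\delta^k=0$, or the angle between $\delta^k$ and $p$ is at most $\beta$. In both cases (2.5) gives

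$$\langle M\delta^k,x^k-y\rangle=\langle\delta^k,p-q\rangle\ge0 .$$

Now (3.9) follows from (2.6). □

We next bound the cost of a cautious flow. Each of $M^*$ and $M$ can turn a vector by $\arccos(1/c)$, and the passage from $p$ to $\delta$ can turn it by $\beta$. Adding these angles gives no information once their sum reaches $\pi/2$. We avoid this by working with the difference $w-y$.

**Lemma 3.3.** *Every cautious flow $w$ satisfies $\|w\|\le c\,\|y\|/\cos\beta$.*

*Proof.* Let $f=w-y\in T$. If $\langle w,f\rangle\le0$, then $\|y\|=\|w-f\|\ge\|w\|$ and we are done. So assume that $\langle w,f\rangle>0$.

Put $p=p(w)$ and $\phi=p-q=\Pi M^*f$. Since $\langle\phi,f\rangle=\|f\|^2$, we have $\|\phi\|\ge\|f\|>0$. We claim that some $\psi\in T$ satisfies

$$\|\psi\|=1,\qquad \langle\psi,p\rangle\le0,\qquad\langle\psi,\phi\rangle\ge\cos\beta\,\|\phi\| .$$

If $\langle p,\phi\rangle\le0$, take $\psi=\phi/\|\phi\|$. Otherwise, normalize the component of $\phi$ orthogonal to $p$. By (3.8), this component has length at least $\cos\beta\,\|\phi\|$. This proves the claim.

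By (2.4) and (2.5),

$$\langle M\psi,w\rangle=\langle\psi,p\rangle\le0,\qquad \langle M\psi,f\rangle=\langle\psi,\phi\rangle\ge\frac{\cos\beta}{c}\,\|M\psi\|\,\|f\| .$$

Thus $M\psi$ forms an angle of at least $\pi/2$ with $w$, and an angle of at most $\arccos(c^{-1}\cos\beta)$ with $f$. The acute angle $\theta$ between $w$ and $f$ therefore satisfies $\sin\theta\ge c^{-1}\cos\beta$. Finally, $\|y\|=\|w-f\|\ge\|w\|\sin\theta$. □

### 3.2 Identical Players

**Theorem 3.4.** *Suppose that Assumption 3.1 holds and the players are identical. Then $\varrho\le c^2/\cos^2\beta$. In particular, $\Phi_{\rm id}(c,\chi)\le c^2\kappa(\chi)$.*

*Proof.* By Lemma 2.1, $x^k=v$ for all $k$. If $v$ is cautious, apply Lemma 3.3. Otherwise, (3.9) and (2.4) give

$$\left(1+\tfrac1n\right)\|v\|^2\le\left\langle Mv+\tfrac1nM^*v,\ y\right\rangle\le\left(1+\tfrac1n\right)c\,\|v\|\,\|y\| ,$$

so $\varrho\le c^2$. The last assertion follows from (3.7). □

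### 3.3 Arbitrary Demands and Uncertainty Sets

When the players differ, some may be cautious and others not. The usual method sums the players' variational inequalities and completes a square in each player's own flow [2]. We also complete a square, but we use the inequality of a single player whose cost per unit is at least the average.

**Lemma 3.5.** *The total flow $v$ of the equilibrium satisfies at least one of the following statements.*

(i) *There is a cautious flow $w$ with $\langle Mv,v-w\rangle\le0$.*

(ii) *For every $\tau\ge0$,*

$$\langle Mv,v-y\rangle\le\frac{\|M^*y-\tau Mv\|^2}{4(1+\tau)}. \tag{3.10}$$

*Proof.* Suppose that (i) fails. Since $v=\sum_kd_kx^k$, some player $k$ has $\langle Mv,x^k\rangle\ge\langle Mv,v\rangle$. Then $x^k$ is not cautious, so (3.9) holds. Put $z=x^k-y$. As $y$ is cautious and (i) fails,

$$\langle Mv,z\rangle\ge\langle Mv,v-y\rangle>0 .$$

Using $d_k\le1$ and then (3.9), we get

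$$\langle Mv,z\rangle\le\frac1{d_k}\langle Mv,z\rangle\le-\langle M^*x^k,z\rangle=-\langle M^*y,z\rangle-\|z\|^2 .$$

Adding $\tau\langle Mv,z\rangle$ to both sides yields

$$(1+\tau)\langle Mv,z\rangle\le\langle\tau Mv-M^*y,\ z\rangle-\|z\|^2\le\tfrac14\|M^*y-\tau Mv\|^2,$$

and (3.10) follows. □

**Theorem 3.6.** *Suppose that Assumption 3.1 holds. Then, for all demands,*

$$\varrho\le c^2\min\left\{\frac{c^2}{\cos^2\beta},\ \frac{(1+\sigma)^2}{4}\right\}.$$

*In particular, $\Phi(c,\chi)\le c^2\min\{c^2\kappa(\chi),\lambda(\chi)\}$.*

*Proof.* We prove both bounds in each case of Lemma 3.5.

*Case (i).* We have $\|v\|^2\le\langle Mv,w\rangle\le c\|v\|\|w\|$. Together with Lemma 3.3, this gives the first bound.

For the second bound, put $p=p(w)$, $r=\Pi Mw$, $s=\Pi My$ and $\omega=v-w\in T$. Statement (i) reads $\langle r,\omega\rangle+\|\omega\|^2\le0$, that is, $\|r+2\omega\|\le\|r\|$. Since $M+M^*=2I$, we have $2\Pi v=p+(r+2\omega)$. Hence

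$$2\|\Pi v\|\le\|p\|+\|r\|\le\|p\|+\|r-s\|+\|s\|. \tag{3.11}$$

With $f=w-y\in T$, we have $r-s=f+\Pi Kf$ and $p-q=f-\Pi Kf$. The vectors $f$ and $\Pi Kf$ are orthogonal, so $\|r-s\|=\|p-q\|$. Moreover, (3.8) implies

$$\|q\|^2\ge\|p\|^2+\|p-q\|^2-2\sin\beta\,\|p\|\,\|p-q\|\ge\frac{1-\sin\beta}{2}\big(\|p\|+\|p-q\|\big)^2 .$$

Thus $\|p\|+\|p-q\|\le\sigma\|q\|$, and (3.11) gives

$$2\|\Pi v\|\le\sigma\|\Pi M^*y\|+\|\Pi My\|. \tag{3.12}$$

Let $\Pi'=I-\Pi$. Since $v-y\in T$, we have $2\Pi'v=2\Pi'y=\Pi'M^*y+\Pi'My$. As $\sigma\ge1$, inequality (3.12) also holds with $\Pi'$ in place of $\Pi$. The triangle inequality in $R^2$ combines the two inequalities into

$$2\|v\|\le\sigma\|M^*y\|+\|My\|\le(1+\sigma)c\|y\| .$$

*Case (ii).* Taking $\tau=0$ in (3.10), we obtain

$$\|v\|^2\le c\|v\|\|y\|+\tfrac14c^2\|y\|^2 .$$

Hence $2\|v\|\le(1+\sqrt2)c\|y\|$, which implies the second bound.

For the first bound, take $\tau=c^{-2}$ and put $z=v-M^*y$. For every $x$,

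$$\|(I-\tau M)x\|^2=(1-2\tau)\|x\|^2+\tau^2\|Mx\|^2\le(1-\tau)\|x\|^2 .$$

Since $M^*y-\tau Mv=(I-\tau M)M^*y-\tau Mz$, the Cauchy-Schwarz inequality gives

$$\|M^*y-\tau Mv\|^2\le\left(\sqrt{c^2-1}\,\|y\|+\sqrt\tau\,\|z\|\right)^2\le(1+\tau)\left((c^2-1)\|y\|^2+\|z\|^2\right).$$

We also have $2\langle Mv,v-y\rangle=\|v\|^2+\|z\|^2-\|M^*y\|^2$. Therefore (3.10) implies

$$\|v\|^2+\|z\|^2-c^2\|y\|^2\le\tfrac12\left((c^2-1)\|y\|^2+\|z\|^2\right).$$

It follows that $\varrho\le(3c^2-1)/2\le c^4$. □

**Remark.** The proofs use only that $\Delta$ is compact and convex, that $0\notin\Delta$, and that the subspace $T$ contains $\Delta-\Delta$ and every $U_k$. Theorems 3.4 and 3.6 therefore hold on any network with one origin-destination pair. One takes for $\Delta$ the convex hull of the incidence vectors of the paths and for $T$ the space of circulations, and computes $\chi$ on this space. □

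## 4 Sharpness of the Bounds

We return to the balls in (1.1). A dot denotes the standard inner product.

### 4.1 Large Radii and a Family of Cost Matrices

Let $P=I-\frac1mee^\top$ and $F(x)=|PA^\top x|$. The cost of player $k$ per unit of demand is $(x^k)^\top Av+\rho_kF(x^k)$.

**Lemma 4.1.** *The function $F$ has a unique minimizer $x^\infty$ on $\Delta$. As $\rho_k\to\infty$, the best response $x^k$ tends to $x^\infty$, uniformly in the opponents' flows.*

*Proof.* For nonzero $\delta\in T$ we have $\delta^\top PA^\top\delta>0$. Hence $PA^\top$ is injective on $T$, and $F^2$ is strictly convex on $\Delta$. Comparing a best response with $x^\infty$ gives

$$F(x^k)\le F(x^\infty)+2\max_{i,j}|A_{ij}|/\rho_k .$$

The assertion follows by compactness. □

Our main examples are built as follows. Let $Q$ be a symmetric positive definite matrix of order $m-1$ with condition number $\chi$. Let $\xi_1,\dots,\xi_m\in R^{m-1}$ be the vertices of a simplex that is regular in the norm $(\xi^\top Q^{-1}\xi)^{1/2}$. We call such a simplex *$Q$-regular*, and we write $\Xi$ for the matrix with columns $\xi_j$. For $h>0$, $g\in R^{m-1}$ and a skew-symmetric matrix $N$, put

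$$A=h^2ee^\top+\Xi^\top(I+N)\Xi+eg^\top\Xi-\Xi^\top ge^\top. \tag{4.13}$$

We identify $x\in\Delta$ with the point $\xi=\Xi x$ of the simplex. The matrix (4.13) has the following properties.

(a) Its symmetric part is $S=h^2ee^\top+\Xi^\top\Xi$. So $A$ is positive definite, and the total cost of $\xi$ is $h^2+|\xi|^2$.

(b) The coordinates $(he^\top x,\Xi x)$ are orthonormal for $\langle\cdot,\cdot\rangle$. In these coordinates,

$$K=\begin{pmatrix}0&g^\top/h\\-g/h&N\end{pmatrix}.$$

Hence $|g|/h\le\sqrt{c^2-1}\le|g|/h+|N|$, where $|N|$ is the spectral norm.

(c) By regularity, $|\delta|^2$ is a constant multiple of $(\Xi\delta)^\top Q^{-1}(\Xi\delta)$ on $T$, while $\delta^\top S\delta=|\Xi\delta|^2$. So the second parameter of $A$ is indeed $\chi$.

(d) For $x\in\Delta$ and $\delta\in T$, we have $x^\top A\delta=\pi(\xi)\cdot\Xi\delta$, where $\pi(\xi)=(I-N)\xi+g$. By (c), $F^2$ is a positive multiple of $\pi(\xi)^\top Q\pi(\xi)$. Its gradient in $\xi$ is a positive multiple of $(I+N)Q\pi(\xi)$.

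(e) Let the total flow be $\bar\xi$. By (2.6), a player with $\rho_k=0$ who uses only link 1 is playing a best response if

$$\big[(I+N)\bar\xi-g+d_k\pi(\xi_1)\big]\cdot(\xi_j-\xi_1)\ge0\qquad(j=2,\dots,m). \tag{4.14}$$

### 4.2 Identical Players

**Theorem 4.2.** *Let $c\ge1$, $\chi\ge1$ and $n\ge1$. Over the games with parameters $c$ and $\chi$, three links and $n$ identical players, the supremum of $\varrho$ is $c^2\kappa(\chi)$. Hence (1.2) holds. If $c=1<\chi$, the supremum is approached by matrices with positive entries.*

*Proof.* By Theorem 3.4, only the lower bound is needed. If $c=\chi=1$, take $A=I$. Otherwise, let $b=\sqrt{\kappa(\chi)-1}$, and use (4.13) with $N=0$ and

$$Q=\begin{pmatrix}1+2b^2&-b\\-b&1\end{pmatrix}.$$

Since $(\operatorname{tr}Q)^2/(4\det Q)=1+b^2=\kappa(\chi)$, the condition number of $Q$ is $\chi$. Note that $Q(1,b)^\top=(1+b^2,0)^\top$.

Suppose first that $c>1$. Put $\Lambda=c^2(1+b^2)$ and

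$$h^2=(c^2-1)(1+b^2),\qquad g=(c^2-1)(b,-1),\qquad \xi_1=(b,0),\qquad\xi_2=(b,\Lambda-1).$$

Complete these points to a $Q$-regular triangle by a vertex $\xi_3$ whose first coordinate exceeds $b$. By (b), the degree of asymmetry is $1+|g|^2/h^2=c^2$.

We have $\pi(\xi_2)=c^2b\,(1,b)$. By (d), the gradient of $F^2$ at $\xi_2$ is a nonnegative multiple of $(1,0)$, so $\xi_2$ minimizes $F$ on the triangle. By Lemma 4.1, the total equilibrium flow tends to $\xi_2$ as the common radius grows. The costs of $\xi_1$ and $\xi_2$ are $\Lambda-1$ and $\Lambda(\Lambda-1)$. The limit of $\varrho$ is therefore at least $\Lambda=c^2\kappa(\chi)$.

If $c=1<\chi$, take $g=0$, $\xi_1=(1,0)$ and $\xi_2=(1,b)$. A $Q$-regular triangle is obtained with

$$\xi_3=\tfrac12(\xi_1+\xi_2)+t\,(1+2b^2,-b)$$

for a suitable $t>0$. As before, $\xi_2$ minimizes $F$, and the limit of $\varrho$ is at least $(h^2+1+b^2)/(h^2+1)$. This tends to $\kappa(\chi)$ as $h\to0$. All the products $\xi_i\cdot\xi_j$ are positive, and hence so are the entries of $A$. □

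**Remark.** The last assertion shows that the radius-dependent term in [7, Theorem 4.3] cannot simply be omitted. No function of $c$ alone bounds the PA, even for three links and a symmetric matrix with positive entries. □

### 4.3 Players with Different Radii

In the next example the fourth link is not used in the limit. It matters because the uncertain players fear that others might use it.

**Theorem 4.3.** *For every $\chi\ge1$, we have $\Phi(c,\chi)/c^2\to\lambda(\chi)$ as $c\to\infty$. The lower bound is approached by games with four links, equal demands and two distinct radii, one of which is zero.*

*Proof.* By Theorem 3.6, only the lower bound is needed. Let $\sigma=\sqrt{1+\chi}$, and fix $0<\ell<1+\sigma$.

*Step 1: planar data.* Put $\gamma=\sqrt\chi/(1+\sigma)=(\sigma-1)/\sqrt\chi$ and

$$N_0=\begin{pmatrix}0&-\gamma\\\gamma&0\end{pmatrix},\quad g_0=(2,0),\quad \pi_0=(1,\sqrt\chi),\quad w=\tfrac12(-1-\sigma,\ \sqrt\chi),\quad u=\frac{\ell}{\sigma}\,\pi_0 .$$

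Then $|u|=\ell$, and direct computation gives

$$(I-N_0)w+g_0=\pi_0,\qquad r:=(I+N_0)w-g_0=(-\sigma-2,\ 0),\qquad 2w=\pi_0+r .$$

For $G_0=(I+N_0)u-g_0$, it follows that

$$G_0\cdot(u-w)=r\cdot(u-w)+|u-w|^2=\left|u-\tfrac12\pi_0\right|^2-\tfrac14|r|^2=(\ell+1)(\ell-1-\sigma)<0. \tag{4.15}$$

Finally, let $\eta=(\chi,\sqrt\chi)$ and $a=(I+N_0)\eta=\sigma(\sigma-1,\sqrt\chi)$. Then $a\cdot w=0$, $a\cdot\eta>0$ and $a\cdot u>0$.

*Step 2: the third coordinate.* For $0<\varepsilon<\ell$, put

$$Q=\operatorname{diag}(\chi,1,1),\qquad N=\begin{pmatrix}N_0&-a/\varepsilon\\a^\top/\varepsilon&0\end{pmatrix},\qquad g=(g_0,\varepsilon),\qquad W=(w,0).$$

Then $\pi(W)=(\pi_0,\varepsilon)$, and

$$(I+N)Q\pi(W)=(I+N)(\eta,\varepsilon)=\left(0,\ 0,\ \varepsilon+a\cdot\eta/\varepsilon\right).$$

By (d), $W$ minimizes $F$ on any $Q$-regular tetrahedron that contains $W$ and lies in the closed upper half-space.

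*Step 3: the tetrahedron.* Measure planar angles in the metric given by $Q^{-1}$. By (4.15), the open half-plane $\{z\mid G_0\cdot z>0\}$ contains $w-u$. It therefore contains two directions that form an angle of $60^\circ$ and have $w-u$ strictly between them.

Hence there is a $Q$-regular tetrahedron $\zeta_1\zeta_2\zeta_3\zeta_4$, independent of $\varepsilon$, with the following properties. Its first vertex is $\zeta_1=(u,0)$. Its base $\zeta_1\zeta_2\zeta_3$ is horizontal and contains $W$ in its relative interior. Its apex $\zeta_4$ lies above the base. Finally, $(G_0,0)\cdot(\zeta_j-\zeta_1)>0$ for $j=2,3$.

Let

$$G=(I+N)\zeta_1-g=\left(G_0,\ a\cdot u/\varepsilon-\varepsilon\right).$$

Its last coordinate tends to $+\infty$ as $\varepsilon\to0$. Fix any $\varepsilon$ small enough that

$$G\cdot(\zeta_j-\zeta_1)>0\qquad(j=2,3,4). \tag{4.16}$$

*Step 4: the players.* For an integer $\nu\ge2$, use (4.13) with $\xi_j=W+\nu(\zeta_j-W)$. Take $\nu^2$ players with equal demands. Give radius $0$ to $\nu$ of them and radius $\rho$ to the rest.

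If the first group uses link 1 and the second group plays $W$, the total flow is $\zeta_1$. The bracket in (4.14) is then $G+\nu^{-2}\pi(\xi_1)=G+O(1/\nu)$. By (4.16), we can fix $\nu$ so large that (4.14) holds strictly and the base $\xi_1\xi_2\xi_3$ contains the origin.

Now hold the first group on link 1, and take an equilibrium of the convex game among the remaining players. By Step 2 and Lemma 4.1, the total flow $\bar\xi$ tends to $\zeta_1$ as $\rho\to\infty$. Fix $\rho$ so large that (4.14) still holds and $|\bar\xi|\ge\ell-\varepsilon$. This profile is an equilibrium of the whole game.

*Step 5: the ratio.* The parameter $h$ only adds a constant to each player's cost, so the equilibrium does not depend on $h$. The origin is feasible, and thus $\varrho=1+|\bar\xi|^2/h^2$.

By (b), $c$ is a continuous function of $h$ with $hc\to|g|$ as $h\to0$. It therefore takes all sufficiently large values as $h\to0$, and

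$$\liminf_{c\to\infty}\frac{\Phi(c,\chi)}{c^2}\ge\frac{(\ell-\varepsilon)^2}{4+\varepsilon^2}.$$

Letting $\varepsilon\to0$ and then $\ell\to1+\sigma$ gives the result. □

**Corollary 4.4.** *The supremum of $\Phi(c,\chi)/\Phi_{\rm id}(c,\chi)$ over all $c,\chi\ge1$ is $27/16$.*

*Proof.* By Theorems 3.6, 4.2 and 4.3, the supremum over $c$ equals

$$\frac{\lambda(\chi)}{\kappa(\chi)}=(1-t)(1+t)^3,\qquad t=(1+\chi)^{-1/2}.$$

This is largest at $t=1/2$, that is, at $\chi=3$. □

### 4.4 Nonnegative Cost Matrices

For $c>1$, the matrices above may have negative entries, which [7, Theorem 4.3] excludes. The next result shows that growth of order $c^2\chi$ also occurs without negative entries.

**Property 4.5.** *For every $\chi\ge1$ and $n\ge1$, there is a sequence of games with $n$ identical players and entrywise nonnegative positive definite matrices with parameter $\chi$, along which $c\to\infty$ and $\liminf\varrho/c^2\ge\chi/4$.*

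*Proof.* Let $\nu$ be an even integer with $\nu^2\ge\chi$, and let $m=\nu^2+1$. Choose $s\in T$ with $s_1=0$ and $s_j=\pm1/\nu$ for $j\ge2$, so that $|s|=1$. Let $e_1$ be the first unit vector, let $B=I-e_1e^\top$, and put

$$A=\tfrac1\nu ee^\top+B^\top B+(\chi-1)ss^\top+e_1s^\top-se_1^\top .$$

The entries of the first row and column are $1/\nu\pm s_j\ge0$. The other entries are at least $1-(\chi-1)/\nu^2>0$. Moreover,

$$x^\top Sx=\tfrac1\nu(e^\top x)^2+|Bx|^2+(\chi-1)(s^\top x)^2 .$$

Since $B$ is the identity on $T$, the matrix $A$ is positive definite and has parameter $\chi$.

From $Ss=\chi s$ and $s_1=0$, we get

$$\|K\|^2=(e_1^\top S^{-1}e_1)(s^\top S^{-1}s)-(e_1^\top S^{-1}s)^2=\frac1\chi\,\max_{x\ne0}\frac{x_1^2}{x^\top Sx}.$$

The choice $x=e_1$ shows that the maximum is at least $\nu$. The identity $x_1=e^\top x+(Bx)_1$ and the Cauchy-Schwarz inequality show that it is at most $\nu+1$. Hence $c^2=\nu/\chi+O(1)$.

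On $\Delta$ we have $|s^\top x|\le1/\nu$. Uniformly on $\Delta$, it follows that $PA^\top x=x-e_1+x_1s+O(1/\nu)$ in the Euclidean norm, and so

$$F(x)^2=(1-x_1)^2+x_1^2+\sum_{j\ge2}x_j^2+O(1/\nu).$$

Taking $x_1=1/2$ and spreading the rest evenly gives $F^2=1/2+O(1/\nu)$. Therefore $x_1^\infty\to1/2$ as $\nu\to\infty$.

The cost of $x^\infty$ is at least $(1-x_1^\infty)^2$, while the cost of $e_1$ is $1/\nu$. By Lemma 4.1, sufficiently large radii give $\varrho\ge(1/4-o(1))\nu$. □

### 4.5 Nonnegative Perturbed Flows

A variant of the model in [7, Assumption 3.7(a)] adds the constraint $v^{-k}+\delta\ge0$ to the ball. The truncated sets need not have bounded tilt, and our bounds do not extend to them.

**Property 4.6.** *With this additional constraint, the PA is unbounded over the games with two identical players, three links, $c=1$ and $\chi\le4$.*

*Proof.* Let $t>0$ be small and let $h=3t^2$. Put $A=h^2ee^\top+\Xi^\top\Xi$, where $\Xi$ has columns

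$$\xi_1=(-t,h),\qquad\xi_2=(1,h),\qquad\xi_3=(2t,1+h).$$

On $T$, the form $\delta^\top A\delta$ tends to $\delta_2^2+\delta_3^2$ as $t\to0$, so $\chi\to3$.

With radii equal to $1$, the perturbed flow of the opponent ranges over all of $\frac12\Delta$. Each player therefore minimizes the strictly convex function $|\xi|^2+\max_j\xi\cdot\xi_j$ over the triangle.

At $\xi=\xi_1$, the maximum is attained by $j=3$, because $\xi_1\cdot\xi_3=\xi_1\cdot\xi_1>\xi_1\cdot\xi_2$. Thus $2\xi_1+\xi_3=(0,1+3h)$ is a subgradient, and $\xi_1$ is the minimizer. Its total cost is $t^2+2h^2$, while the feasible point $(0,h)$ costs $2h^2$. Hence $\varrho\ge1+1/(18t^2)$. □

## 5 Conclusions

For the game (1.1) with a positive definite cost matrix, the PA is bounded in terms of $c$ and $\chi$ alone. The radii, the demands and the numbers of links and players do not enter the bound. We found the exact worst case for identical players and for symmetric matrices, and its exact rate of growth in $c$ for arbitrary players.

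Three questions remain open. The first is the value of $\Phi(c,\chi)$ for a given $c>1$. The second is the sharp constant for asymmetric matrices with nonnegative entries. The third arises because the matrices in Property 4.6 have negative entries: we do not know whether a bound in terms of $c$ and $\chi$ holds for truncated balls when $A$ is entrywise nonnegative.

## References

[1] C. Biefel, F. Liers, J. Rolfes, L. Schewe and G. Zöttl, Robust market equilibria under uncertain cost, *European J. Oper. Res.* (2022); arXiv:2108.09139.

[2] R. Cominetti, J.R. Correa and N.E. Stier-Moses, The impact of oligopolistic competition in networks, *Oper. Res.* 57 (2009) 1421–1437.

[3] A. Feik, N. Lanzetti, S. Bolognani, F. Dörfler and D. Paccagnan, Strategically robust aggregative games, arXiv:2604.23669, 2026.

[4] W. Greub and W. Rheinboldt, On a generalization of an inequality of L.V. Kantorovich, *Proc. Amer. Math. Soc.* 10 (1959) 407–415.

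[5] K. Gustafson, The angle of an operator and positive operator products, *Bull. Amer. Math. Soc.* 74 (1968) 488–492.

[6] J.H. Hammond, *Solving asymmetric variational inequality problems and systems of equations with generalized nonlinear programming algorithms*, PhD Thesis, MIT, 1984.

[7] D. Han, H.K. Lo, J. Sun and H. Yang, Second-order cone reformulation and the price of anarchy of a robust Nash-Cournot game, *Pac. J. Optim.* 6 (2010) 211–226.

[8] S. Hayashi, N. Yamashita and M. Fukushima, Robust Nash equilibria and second-order cone complementarity problems, *J. Nonlinear Convex Anal.* 6 (2005) 283–296.

[9] P. Kleer and G. Schäfer, The impact of worst-case deviations in non-atomic network routing games, arXiv:1605.01510, 2016.

[10] N. Lanzetti, S. Fricker, S. Bolognani, F. Dörfler and D. Paccagnan, Strategically robust game theory via optimal transport, arXiv:2507.15325, 2025.

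[11] T. Lianeas, E. Nikolova and N.E. Stier-Moses, Asymptotically tight bounds for inefficiency in risk-averse selfish routing, in *Proceedings of IJCAI*, 2016; arXiv:1510.02067.

[12] R. Meir and D. Parkes, Congestion games with distance-based strict uncertainty, in *Proceedings of AAAI*, 2015; revised version arXiv:1411.4943.

[13] G. Perakis, The "price of anarchy" under nonlinear and asymmetric costs, *Math. Oper. Res.* 32 (2007) 614–628.

[14] J.B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, *Econometrica* 33 (1965) 520–534.
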